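\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\bz}{\bar\zeta}
\newcommand{\slow}{\mathrm{slow}}
\newcommand{\fast}{\mathrm{fast}}
\newcommand{\cH}{\mathcal{H}}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{The Optimal Sample Complexity of First-Order Bi-Level Meta-Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
First-order meta-learning avoids Hessians by taking differences of inner solutions, and these differences amplify gradient noise. For the bi-level MAML objective, Chayti and Jaggi report that symmetric differences reach an $\eps$-stationary point with $O(\eps^{-5.5})$ stochastic gradients, a cost that also grows with the number of tasks. General bi-level methods have since reached $O(\eps^{-5})$, which is optimal for the wider class they treat.

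We determine the optimal rate for meta-learning. Under the assumptions made for the symmetric estimator, it is
\[
\Theta\big(\Delta\sigma^2(\eps^{-7/2}+\zeta^{7/2}\eps^{-9/2})\big),
\]
where $\Delta$ is the initial gap, $\sigma^2$ the gradient variance and $\zeta$ the task heterogeneity. More generally, if the training losses have bounded derivatives of orders $2,\dots,p+2$ and the test losses of orders $2,\dots,q+1$, with $2\le q\le p$, the rate is $\Theta(\Delta\sigma^2(\eps^{-3-1/q}+\zeta^{2+3/p}\eps^{-3-3/p}))$. The upper bound is attained by a new method, \textbf{TS-B-MAML}. It has no logarithmic factor, does not depend on the number of tasks, and does not require Lipschitz test losses. The lower bound holds for all randomized algorithms and uses two tasks.
\end{abstract}

\section{Introduction}

A learner that has seen many related tasks should need little data for the next one. Optimization-based meta-learning pursues this goal by training a shared parameter from which each task can adapt. MAML~\cite{maml} adapts by a few gradient steps and differentiates through them. Its bi-level version, B-MAML, adapts by solving a proximal problem, so that the meta-gradient is determined by the solution alone~\cite{imaml}.

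There are three main ways to obtain this meta-gradient:
\begin{itemize}
\item \textbf{Second-order methods} compute it with Hessian-vector products~\cite{maml,imaml}.
\item \textbf{First-order heuristics} discard the curvature terms~\cite{maml,reptile}, which can leave a bias that does not vanish~\cite{fallah}.
\item \textbf{Perturbation methods} recover the curvature terms from the solutions of nearby inner problems~\cite{kwon23,cj}.
\end{itemize}
FO-B-MAML, due to Chayti and Jaggi~\cite{cj}, belongs to the third group. Their convergence theorem leads to a stated stochastic complexity of $O(\eps^{-5.5})$ for symmetric differences. The best bound now available under the same assumptions is $O(\eps^{-5})$ for a fixed number of tasks~\cite{f2sap,panyang,wu}. It comes from general bi-level optimization, where it has a matching lower bound~\cite{panyang,wu}.

B-MAML has two features that general bi-level problems lack. The two levels interact only through a quadratic, so smoothness of the losses becomes smoothness in the meta-parameter. Also, near a stationary point the test gradients at the adapted parameters are of the order of the task heterogeneity. We use both features and show that nothing more can be gained.

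\textbf{Contributions:}
\begin{enumerate}
\item \textbf{A Two-Scale Algorithm:} We split the meta-gradient into a slow part, which is expensive to estimate, and a fast part, which is cheap. Each part is tracked by extrapolation at its own length scale.
\item \textbf{A Debiased Inner Solver:} Squaring the precision from one level to the next gives a multilevel estimator with a bounded number of levels. This removes the dependence on the number of tasks, with no logarithmic loss when $q\ge2$.
\item \textbf{Faster Convergence:} Theorem~\ref{thm:upper} lowers the exponent from $5$ to $9/2$ under the assumptions of~\cite{cj}. For $q=p\ge2$ it lowers $4+2/p$ to $3+3/p$.
\item \textbf{A Matching Lower Bound:} Theorem~\ref{thm:lower} shows that the dependence on $\eps,\zeta,\sigma$ and $\Delta$ is optimal. The whole extra cost over single-level optimization is therefore due to heterogeneity.
\end{enumerate}

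\section{Related Work}

\textbf{Perturbation-Based Bi-Level Optimization.}
Kwon et al.~\cite{kwon23} obtained $\tilde O(\eps^{-7})$ with stochastic gradients alone. The exponent was lowered to $6$ in~\cite{kwon24,cmz}, and Gu, Wu and Yang~\cite{gu} proved this optimal. Extending the symmetric estimator of~\cite{cj}, Chen et al.~\cite{f2sap} used differences of order $p$ to get $\tilde O(\eps^{-4-2/p})$. Pan and Yang~\cite{panyang} and Wu et al.~\cite{wu} removed the logarithm and proved matching lower bounds. These are the closest results to ours. Their hard instances have bounded higher derivatives only in the inner variable and are not of proximal form, so they do not conflict with Theorem~\ref{thm:upper}. Freezing the outer gradient at an anchor and using it as a linear perturbation appears in Zhang et al.~\cite{zhang}, who refresh it after every displacement of order $\eps$. We keep the anchor over a longer distance and track the resulting error.

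\textbf{Extrapolated Gradients.}
Implicit gradient transport~\cite{igt} with normalized steps gives $O(\eps^{-7/2})$ for single-level problems with a Lipschitz Hessian~\cite{cm}. He~\cite{he} uses several extrapolated points to get $\tilde O(\eps^{-3-1/p})$. Our tracking rule is a version of this idea with periodic restarts, as in~\cite{spider}. What we add is the decomposition to which it is applied, which produces the sharp power of $\zeta$.

\textbf{Bias Reduction.}
Randomized multilevel Monte Carlo~\cite{giles,bg} was used by Asi et al.~\cite{asi} to estimate proximal points with small bias at a polylogarithmic overhead. Hu et al.~\cite{hu} combined it with second-order information to get bi-level rates independent of the number of tasks. Our solver follows this approach with different levels. Its base routine uses geometrically growing batches, as does~\cite{wu}.

\textbf{Smoothness of Meta-Objectives.}
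The curvature of a meta-objective grows with the task gradients, as shown in~\cite{fallah} for one-step MAML and in~\cite{cj} for B-MAML. Like~\cite{fallah}, we control these gradients through task similarity.

\textbf{Lower Bounds.}
We use the chain function and random rotation of Carmon et al.~\cite{cdhs}, and the smooth indicators and Bernoulli oracle of Arjevani et al.~\cite{arjevani}. The term $\eps^{-3-1/q}$ is a rescaling of their construction. Splitting the chain into an uninformative part and a bounded informative part, and hiding the latter in the inner loss, is due to~\cite{panyang,wu}. A single proximal task cannot realize their bound, because it has $\zeta=0$. Our new step is to use two tasks whose test gradients cancel, so that the informative part survives only through the curvature of one training loss.

\section{Preliminaries}

\subsection{The B-MAML Objective}
There are $M$ tasks. Task $i$ has a training loss $\hat f_i$ and a test loss $f_i$ on $\R^d$. Writing $\E_i$ for the average over tasks, the objective is
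\begin{equation}\label{eq:obj}
F(\theta)=\E_iF_i(\theta),\qquad F_i(\theta)=f_i(\phi_i^\star(\theta)),\qquad
\phi_i^\star(\theta)=\argmin_\phi\ \hat f_i(\phi)+\tfrac\lambda2\|\phi-\theta\|^2 .
\end{equation}
Implicit differentiation gives
\begin{equation}\label{eq:grad}
\nabla F_i=J_iv_i,\qquad
J_i(\theta)=D\phi_i^\star(\theta)=\big(I+\tfrac1\lambda\nabla^2\hat f_i(\phi_i^\star(\theta))\big)^{-1},\qquad
v_i(\theta)=\nabla f_i(\phi_i^\star(\theta)).
\end{equation}
A random point $\hat\theta$ is \emph{$\eps$-stationary} if $\E\|\nabla F(\hat\theta)\|\le\eps$.

\subsection{FO-B-MAML and Its Guarantee}
FO-B-MAML adds $\nu f_i$ to the inner objective and takes a finite difference of the solution in $\nu$. If the inner problems are solved to distance $\delta$, its bias is $O(\delta^{1/2})$ for forward differences and $O(\delta^{2/3})$ for symmetric ones. Theorems~1 and~2 of~\cite{cj} reach $\eps$-stationarity up to this bias in $O(\eps^{-4})$ outer steps. The totals stated there are $O(M\eps^{-6})$ and $O(M\eps^{-5.5})$.

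These totals charge $O(\sigma^2/\delta)$ samples per inner solve. Distance $\delta$ costs order $\sigma^2/\delta^2$ samples even for a linear loss with Gaussian noise, and with that charge the same calculation gives exponents $8$ and $7$. We compare with the smaller, stated exponents.

\subsection{Notation}
Derivatives are measured in operator norm. For $k\ge1$, $[h]_k$ is the Lipschitz constant of $D^{k-1}h$. It equals $\sup\|D^kh\|$ when $h$ is smooth on a convex domain. We fix integers $1\le q\le p$. The polynomials $\ell_0,\dots,\ell_p$ are the Lagrange basis for the nodes $0,\dots,p$. When $w=0$, $w/\|w\|$ means a fixed unit vector. The letter $C$ denotes positive constants that depend only on $p,\lambda$ and the constants $\mu,L$ of Section~\ref{sec:ass}. Its value may change between occurrences.

\section{Two-Scale B-MAML}\label{sec:alg}

Fix an \emph{anchor} $a\in\R^d$. By~\eqref{eq:grad}, $\nabla F=g_a^\slow+g_a^\fast$, where
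\begin{equation}\label{eq:split}
g_a^\slow(x)=\E_i\,J_i(x)v_i(a),\qquad
g_a^\fast(x)=\E_i\,J_i(x)\big(v_i(x)-v_i(a)\big).
\end{equation}
Near a stationary point the vectors $v_i(a)$ have size about $\zeta$, and so do the derivatives of the slow field. That field can be extrapolated with error $\eps$ over a distance $R\approx(\eps/\zeta)^{1/p}$. The fast field can be extrapolated only over $r\approx\eps^{1/q}$. However, within distance $R$ of the anchor it applies $J_i$ to vectors of size $O(R)$, so differences with spacing $R$ do not amplify its noise.

\textbf{Parameters.}
The problem constants are defined in Section~\ref{sec:ass}. Let $0<\eps\le\min(1,\Delta)$, and let $c\in(0,\frac1{p+1}]$ be a small constant. Set
\begin{gather*}
\bz=\max\{\zeta,\eps^{1/(p+1)}\},\qquad R=c(\eps/\bz)^{1/p},\qquad
r=\frac{R}{\lceil R/(c\eps^{1/q})\rceil},\qquad \eta=\frac{r}{\lceil r/(c\eps)\rceil},\qquad T=\Big\lceil\frac{2\Delta}{\eta\eps}\Big\rceil,\\
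K_\slow=\frac R\eta,\qquad K_\fast=\frac r\eta,\qquad
B_\slow=\Big\lceil\frac{\bz^2}{c^2\eps^2K_\slow}\Big\rceil,\qquad
B_\fast=\Big\lceil\frac{R^2}{c^2\eps^2K_\fast}\Big\rceil .
\end{gather*}
The periods $K_\slow,K_\fast$ are integers, and $K_\fast$ divides $K_\slow$.

\textbf{Inner solver.}
Put $\beta=1/(\lambda+L)$, $\gamma=1-\beta\mu$ and $D_0=(G+L(2\Delta/\eps+2))/\mu$. A \emph{solve at precision $\delta<1$} for task $i$ and center $x$ works as follows. Let $N$ be the least integer with $\gamma^N(1+D_0)^2\le\delta^2$. Starting from $x$, take $N$ gradient steps of size $\beta$ on the inner objective, using $1+\lfloor\sigma^2\gamma^{(N-k)/2}/\delta^2\rfloor$ samples at step $k$. Return the pair formed by the last iterate and the mean of $1+\lfloor\sigma^2/\delta^2\rfloor$ test gradients at that iterate.

Averaging over tasks reduces the variance of such solves but not their bias. To reduce the bias, define
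\[
\delta_0=R,\qquad \delta_{l+1}=\begin{cases}\delta_l^2&\text{if }q\ge2,\\ \delta_l/2&\text{if }q=1,\end{cases}\qquad \pi_l=(\delta_l/R)^2,
\]
and let $l_\star$ be the least $l\ge0$ with $\delta_{l+1}\le R^{p+1}$. Form
\begin{equation}\label{eq:mlmc}
Z=Y_0+\sum_{l=1}^{l_\star}\frac{\xi_l}{\pi_l}\,(Y_l-\bar Y_{l-1}).
\end{equation}
Here $Y_l$ is one solve at precision $\delta_l$, $\bar Y_{l-1}$ is the mean of $\lceil(\delta_{l-1}/\delta_l)^2\rceil$ solves at precision $\delta_{l-1}$, and $\xi_l\sim\mathrm{Bernoulli}(\pi_l)$. All of these are independent, and a term is computed only if $\xi_l=1$. We write $(\hat\phi_i(x),\hat v_i(x))$ for the mean of $l_\star+1$ independent copies of $Z$. For $q\ge2$ there are only $l_\star+1=\lceil\log_2(p+1)\rceil$ levels.

\textbf{Estimators.}
To estimate a field at $x$, draw a task $i$ uniformly. Set $\hat w=\hat v_i(a)$ for the slow field and $\hat w=\hat v_i(x)-\hat v_i(a)$ for the fast field. For $\bullet\in\{\slow,\fast\}$, return
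\begin{equation}\label{eq:est}
\hat g_a^{\bullet}(x)=\frac{\|\hat w\|}{R}\sum_{j=0}^p\ell_j'(0)\,\hat\phi_i\Big(x+jR\frac{\hat w}{\|\hat w\|}\Big),
\end{equation}
with fresh randomness in every solver call. Moving the center is the same as adding a linear function to the inner objective, as noted in~\cite{cj}. Thus~\eqref{eq:est} is a perturbation estimator of order $p$ with a linearized test loss.

\begin{algorithm}[t]
\caption{Two-Scale Bi-Level MAML (TS-B-MAML)}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Require:} $\theta_0$ and the parameters of Section~\ref{sec:alg}
\STATE \textbf{Notation:} $\bar g_a^\bullet(x;B)$ is the mean of $B$ fresh copies of~\eqref{eq:est}
\FOR{$t=0,\dots,T-1$}
\STATE \textbf{if} $K_\slow$ divides $t$ \textbf{then} $a\leftarrow\theta_t$
\FOR{$\bullet\in\{\slow,\fast\}$, with $K=K_\bullet$ and $B=B_\bullet$}
\IF{$K$ divides $t$}
\STATE $m_t^\bullet=\bar g_a^\bullet(\theta_t;KB)$
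\ELSE
\STATE $m_t^\bullet=m_{t-1}^\bullet+\sum_{j=0}^p\big(\ell_j(1/K)-\ell_j(0)\big)\,\bar g_a^\bullet\big(\theta_{t-1}+jK(\theta_t-\theta_{t-1});B\big)$
\ENDIF
\ENDFOR
\STATE $m_t=m_t^\slow+m_t^\fast$ and $\theta_{t+1}=\theta_t-\eta\,m_t/\|m_t\|$
\ENDFOR
\STATE \textbf{Return} a uniformly random element of $\theta_0,\dots,\theta_{T-1}$
\end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg} assembles these parts. It re-estimates each field once per period and updates the estimate by extrapolation in between.

\section{Theoretical Analysis}

We first list the assumptions, then describe the two fields and their estimators, and finally give the upper and lower bounds. Complete proofs are in Appendix~\ref{app}.

\subsection{Assumptions}\label{sec:ass}

\begin{assumption}[Training losses]\label{a:train}
$[\hat f_i]_k\le L$ for all $i$ and $2\le k\le p+2$.
\end{assumption}
\begin{assumption}[Test losses]\label{a:test}
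$[f_i]_k\le L$ for all $i$ and $2\le k\le q+1$.
\end{assumption}
\begin{assumption}[Strong convexity]\label{a:sc}
Each $\hat f_i+\frac\lambda2\|\cdot\|^2$ is $\mu$-strongly convex, where $0<\mu<\lambda$.
\end{assumption}
\begin{assumption}[Task similarity]\label{a:sim}
$\E_i\|\nabla F_i(\theta)-\nabla F(\theta)\|^2\le\zeta^2$ for all $\theta$, where $0\le\zeta\le L$.
\end{assumption}
\begin{assumption}[Bounded variance]\label{a:var}
An oracle call names a task, one of its two losses, and a point. Using fresh randomness, the oracle returns an unbiased estimate of that gradient with variance at most $\sigma^2$.
\end{assumption}
\begin{assumption}[Initialization]\label{a:init}
$F(\theta_0)-\inf F\le\Delta$ and $\max_i\|\nabla\hat f_i(\theta_0)\|\le G$.
\end{assumption}

\textbf{Discussion of Assumptions.}
The hypotheses of~\cite{cj} for the forward estimator imply ours with $p=q=1$. Those for the symmetric estimator imply ours with $p=q=2$. That paper also assumes $L_0$-Lipschitz test losses, which we do not need. Under that assumption $\|\nabla F_i\|\le\lambda L_0/\mu$, so the condition $\zeta\le L$ is met by enlarging $L$. The bound $G$ enters only through a logarithm in a lower-order term. We assume nothing about the smoothness of individual samples, and no sample is evaluated twice.

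\subsection{Properties of the Two Fields and Estimator Bias}

Define $s(a)=\bz+(\E_i\|v_i(a)\|^2)^{1/2}$. This quantity replaces the Lipschitz constant of the test losses. The next three propositions hold under Assumptions~\ref{a:train}--\ref{a:init}, with constants independent of $c$.

\begin{proposition}[Regularity]\label{p:reg}
We have $[\phi_i^\star]_k\le C$ for $1\le k\le p+1$ and $[v_i]_k\le C$ for $1\le k\le q$. For every anchor $a$:
\begin{enumerate}
\item[(i)] $[g_a^\slow]_k\le Cs(a)$ for $1\le k\le p$;
\item[(ii)] on the unit ball around $a$, $[g_a^\fast]_k\le C$ for $1\le k\le q$;
\item[(iii)] $s(a)\le C(\bz+\|\nabla F(\theta)\|)$ whenever $\|\theta-a\|\le\bz$.
\end{enumerate}
\end{proposition}

\begin{proposition}[Debiased solver]\label{p:solver}
Let $\|x-\theta_0\|\le2\Delta/\eps+2$. As an estimator of $(\phi_i^\star(x),v_i(x))$, the pair $(\hat\phi_i(x),\hat v_i(x))$ has mean squared error at most $CR^2$ and bias at most $CR^{p+1}$. Its expected number of oracle calls is at most
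\[
C(l_\star+1)^2\Big(\frac{\sigma^2}{R^2}+\log\frac{2+D_0}{R}\Big).
\]
\end{proposition}

\textbf{Sketch of the proof.} When $q\ge2$, a solve with error $\delta$ has bias $O(\delta^2)$. The mean of $\delta^{-2}$ such solves is therefore as accurate as one solve at precision $\delta^2$. This is why consecutive levels can be so far apart.

\begin{proposition}[Bias and second moments]\label{p:est}
Let $\|a-\theta_0\|\le2\Delta/\eps$ and $\|x-a\|\le(p+1)R$. Put $s_\slow=s(a)$ and $s_\fast=R$. For both fields,
\[
\|\E\hat g_a^\bullet(x)-g_a^\bullet(x)\|\le Cs_\bullet R^p,\qquad \E\|\hat g_a^\bullet(x)\|^2\le Cs_\bullet^2 .
\]
\end{proposition}

\subsection{Convergence Results}

Write
\[
\mathcal N(\eps,\zeta)=\eps^{-3-1/q}+\zeta^{2+3/p}\,\eps^{-3-3/p}.
\]

\begin{theorem}[TS-B-MAML]\label{thm:upper}
There is $c>0$, depending only on $p,\lambda,\mu,L$, with the following property. Under Assumptions~\ref{a:train}--\ref{a:init}, for $0<\eps\le\min(1,\Delta)$, Algorithm~\ref{alg} returns an $\eps$-stationary point after $T\le C\Delta\eps^{-2}$ outer steps. Its expected number of oracle calls is at most
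\[
C\,\omega\,\Delta\Big(\sigma^2+\eps^{2/(p+1)}\log\frac{2+G+\Delta}{\eps}\Big)\,\mathcal N(\eps,\zeta),
\]
where $\omega=1$ if $q\ge2$ and $\omega=\log^2(2/\eps)$ if $q=1$.
\end{theorem}

\begin{theorem}[Lower bound]\label{thm:lower}
Fix $1\le q\le p$, $0<\mu<\lambda$ and $L,\Delta>0$. There is $\eps_0>0$, depending only on these quantities, such that the following holds for all $0<\eps\le\eps_0$, $\zeta\in[0,L]$ and $\sigma>0$. Suppose a randomized algorithm returns an $\eps$-stationary point on every instance, in every dimension, that satisfies Assumptions~\ref{a:train}--\ref{a:init} with $M=2$, $\theta_0=0$ and $G=1$. Then on one such instance its expected number of oracle calls is at least
\[
C^{-1}\Delta\sigma^2\,\mathcal N(\eps,\zeta).
\]
For $q\ge2$ this remains true if the test losses are also required to be $L$-Lipschitz.
\end{theorem}

\begin{corollary}[Optimal complexity]\label{cor}
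Fix $2\le q\le p$, $\sigma,\Delta>0$ and $G\ge1$. As $\eps\to0$, the minimax expected number of oracle calls, over all dimensions and numbers of tasks, is $\Theta(\Delta\sigma^2\mathcal N(\eps,\zeta))$, uniformly in $\zeta\in[0,L]$. For $p=q=2$ it is
\[
\Theta\big(\Delta\sigma^2(\eps^{-7/2}+\zeta^{7/2}\eps^{-9/2})\big).
\]
\end{corollary}

\textbf{Complexity Comparison.}
Table~\ref{tab} lists the rates under the assumptions of the symmetric estimator. In that setting, meta-learning costs no more than single-level optimization exactly when $\zeta=O(\eps^{2/7})$. If $p\ge3q$ and $q\ge2$, the single-level rate is attained for every $\zeta\le L$. Under the assumptions of the forward estimator, the two theorems give $\tilde\Theta(\Delta\sigma^2(\eps^{-4}+\zeta^5\eps^{-6}))$. There the exponent $6$ was already attainable, and the gain lies in the dependence on $\zeta$ and $M$.

\begin{table}[h]
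\centering
\caption{Stochastic gradient calls for B-MAML with $p=q=2$ and fixed $\Delta,\sigma$. General bi-level methods are applied to the problem with all $M$ inner variables stacked.}\label{tab}
\begin{tabular}{lll}
\toprule
Method & Oracle calls & Number of tasks\\
\midrule
FO-B-MAML, symmetric (as stated in~\cite{cj}) & $O(\eps^{-11/2})$ & factor $M$\\
F$^2$SA-2~\cite{f2sap} & $\tilde O(\eps^{-5})$ & $M$ fixed\\
Pan and Yang~\cite{panyang}; Wu et al.~\cite{wu} & $O(\eps^{-5})$ & $M$ fixed\\
\textbf{TS-B-MAML} (Theorem~\ref{thm:upper}) & $O(\eps^{-7/2}+\zeta^{7/2}\eps^{-9/2})$ & no dependence\\
\textbf{Any algorithm} (Theorem~\ref{thm:lower}) & $\Omega(\eps^{-7/2}+\zeta^{7/2}\eps^{-9/2})$ & $M=2$\\
\bottomrule
\end{tabular}
\end{table}

\section{General Discussion}

\textbf{Memory.} Every average in Algorithm~\ref{alg} can be accumulated as a running sum, and nothing about a task is kept between visits. The method stores a constant number of parameter vectors and never differentiates through an inner trajectory. It therefore keeps the memory advantage of FO-B-MAML.

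\textbf{Limitations.} Our results concern noisy gradients, and we do not improve the deterministic rate of~\cite{cj}. The dependence on $p,\lambda,\mu,L$ is not optimized, and the algorithm needs bounds on the problem constants. For $q=1$ a factor $\log^2(1/\eps)$ separates the two theorems. The lower bound uses a dimension that grows with $1/\eps$. We report no experiments.

\section{Conclusion}

We have determined the stochastic first-order complexity of bi-level meta-learning as a function of accuracy, noise and task heterogeneity. Under the assumptions of the symmetric FO-B-MAML estimator the optimal exponent is $9/2$, and it falls to $7/2$ as the tasks become similar. A two-scale method attains these rates for any number of tasks.

\appendix
\section{Missing Proofs}\label{app}

The variance of a random vector $X$ means $\E\|X-\E X\|^2$. For $x,y>0$ we have $\frac12\min(x,y)\le x/\lceil x/y\rceil\le\min(x,y)$. Together with $q\le p$ and $\eps\le1$, this shows that the parameters of Section~\ref{sec:alg} satisfy
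\begin{equation}\label{eq:par}
\begin{gathered}
\eps\le\bz\le C,\qquad R\le c\,\eps^{1/(p+1)}\le\min\{\bz,\tfrac1{p+1}\},\qquad R^p\le c\eps/\bz,\\
c\eps^{1/q}/C\le r\le c\eps^{1/q},\qquad c\eps/C\le\eta\le c\eps,\qquad \eta\le r\le R .
\end{gathered}
\end{equation}
Until $c$ is fixed in Section~\ref{app:upper}, no constant $C$ depends on it.

\subsection{Proof of Proposition~\ref{p:reg}}

We use two consequences of the chain and product rules. If $[g]_j,[h]_j\le C$ for $1\le j\le k$, then the same holds for $g\circ h$. If moreover $g$ and $h$ are bounded by $C$, it holds for their product. Indeed, each derivative of order between $1$ and $k-1$ is a finite sum of products of bounded Lipschitz factors.

The map $\phi_i^\star$ is the inverse of $\phi\mapsto\phi+\nabla\hat f_i(\phi)/\lambda$, whose Jacobian is symmetric with spectrum in $[\mu/\lambda,1+L/\lambda]$. So $\phi_i^\star$ is continuously differentiable, \eqref{eq:grad} holds, and $\|J_i\|,\|J_i^{-1}\|\le C$. In particular $[\phi_i^\star]_1\le C$.

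Suppose $[\phi_i^\star]_j\le C$ for $j\le k$, where $k\le p$. We have $[\nabla^2\hat f_i]_j\le L$ for $j\le p$, and matrix inversion has bounded derivatives of each order on the convex set $\{A\succeq(\mu/\lambda)I\}$. Hence $[J_i]_j\le C$ for $j\le k$, which gives $[\phi_i^\star]_{k+1}\le C$. By induction the bounds on $\phi_i^\star$ hold. Those on $v_i=\nabla f_i\circ\phi_i^\star$ follow by composition.

For (i), $[g_a^\slow]_k\le\E_i[J_i]_k\|v_i(a)\|\le Cs(a)$. For (ii), apply the product rule, noting that $\|v_i(x)-v_i(a)\|\le C$ on the ball. For (iii), we have $\|v_i(a)\|\le\|v_i(\theta)\|+C\bz\le C\|\nabla F_i(\theta)\|+C\bz$ and $\E_i\|\nabla F_i(\theta)\|^2\le\|\nabla F(\theta)\|^2+\zeta^2$. \qed

\subsection{Proof of Proposition~\ref{p:solver}}

Write $\phi^\star=\phi_i^\star(x)$ and $Y^\star=(\phi^\star,v_i(x))$. Strong convexity gives $\|x-\phi^\star\|\le\|\nabla\hat f_i(x)\|/\mu\le D_0$.

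\textbf{One solve.}
The exact gradient step $\phi\mapsto\phi-\beta(\nabla\hat f_i(\phi)+\lambda(\phi-x))$ fixes $\phi^\star$. Its Jacobian has norm at most $\gamma$ and is $\beta L$-Lipschitz. For the iterates $\phi_k$ of a solve at precision $\delta$, put $e_k=\E\|\phi_k-\phi^\star\|^2$ and $b_k=\|\E\phi_k-\phi^\star\|$. The noise in each step is conditionally centered, so
\[
e_k\le\gamma^2e_{k-1}+\beta^2\delta^2\gamma^{(k-N)/2},\qquad b_k\le\gamma b_{k-1}+\tfrac{\beta L}2e_{k-1}.
\]
The second inequality comes from linearizing the exact step at $\phi^\star$. Summing geometric series gives $e_k\le\gamma^{2k}D_0^2+C\delta^2\gamma^{(k-N)/2}$. Hence $e_N\le C\delta^2$, and
\[
b_N\le\gamma^ND_0+C\sum_{k=0}^{N-1}\gamma^{N-k}e_k\le C\gamma^N(D_0+D_0^2)+C\delta^2\le C\delta^2 .
\]
The returned test gradient has mean squared error at most $\delta^2+L^2e_N$. Its bias is $\|\E\nabla f_i(\phi_N)-\nabla f_i(\phi^\star)\|\le L\sqrt{e_N}$. If $q\ge2$, linearizing $\nabla f_i$ at $\phi^\star$ improves this to $Lb_N+\frac L2e_N$.

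In both cases, a solve $Y$ at precision $\delta_l$ with $l\le l_\star$ satisfies
\begin{equation}\label{eq:one}
\E\|Y-Y^\star\|^2\le C\delta_l^2,\qquad\|\E Y-Y^\star\|\le C\delta_{l+1}.
\end{equation}
Since $\delta_l>R^{p+1}$, it costs at most $C(\sigma^2/\delta_l^2+\Lambda)$ calls, where $\Lambda=\log((2+D_0)/R)$.

\textbf{Combining the levels.}
The expectations in~\eqref{eq:mlmc} telescope to $\E Z=\E Y_{l_\star}$. So the bias of $Z$ is at most $C\delta_{l_\star+1}\le CR^{p+1}$. By~\eqref{eq:one}, the variance and the squared bias of $\bar Y_{l-1}$ are both at most $C\delta_l^2$. The $l$-th term of~\eqref{eq:mlmc} therefore has second moment at most $C\delta_l^2/\pi_l=CR^2$. Its expected cost is at most
\[
C\pi_l\Big(\frac{\sigma^2}{\delta_l^2}+\frac{\delta_{l-1}^2}{\delta_l^2}\Lambda\Big)\le C\Big(\frac{\sigma^2}{R^2}+\Lambda\Big).
\]
The variance and cost of $Y_0$ obey the same bounds. By independence, $Z$ has variance at most $C(l_\star+1)R^2$. Averaging $l_\star+1$ copies proves the proposition. \qed

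\subsection{Proof of Proposition~\ref{p:est}}

\begin{lemma}[Interpolation]\label{l:interp}
Let $h:[0,p]\to\R^d$.
\begin{enumerate}
\item[(a)] $\|h'(0)-\sum_j\ell_j'(0)h(j)\|\le C[h]_{p+1}$.
\item[(b)] Let $0<\tau\le1$, $1\le k\le p$ and $w_j=\ell_j(\tau)-\ell_j(0)$. Then $\sum_j|w_j|\le C\tau$ and
\[
\Big\|h(\tau)-h(0)-\sum_jw_jh(j)\Big\|\le C\tau[h]_k .
\]
\end{enumerate}
\end{lemma}
\begin{proof}
Both error expressions are linear in $h$ and vanish on polynomials of degree at most $p$. Take $k=p+1$ in (a). After subtracting the Taylor polynomial of degree $k-1$ at $0$, we may assume $\|h(t)\|\le[h]_kt^k$. In (a) we then have $h'(0)=0$, and the bound follows. In (b), $\sum_j|w_j|\le C\tau$ because each $\ell_j$ is Lipschitz on $[0,1]$. Also $h(0)=0$ and $\|h(\tau)\|\le\tau[h]_k$.
\end{proof}

All solver centers used in~\eqref{eq:est} are within $(2p+1)R\le2$ of $a$, so Proposition~\ref{p:solver} applies. Condition on $i$ and $\hat w$. Apply Lemma~\ref{l:interp}(a) to $h(t)=\phi_i^\star(x+tR\hat w/\|\hat w\|)$, for which $[h]_{p+1}\le CR^{p+1}$. With Proposition~\ref{p:solver} this gives
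\[
\big\|\E[\hat g_a^\bullet(x)\mid i,\hat w]-J_i(x)\hat w\big\|\le CR^p\|\hat w\|,\qquad
\E\big[\|\hat g_a^\bullet(x)-J_i(x)\hat w\|^2\mid i,\hat w\big]\le C\|\hat w\|^2 .
\]
Let $w_i=v_i(a)$ for the slow field and $w_i=v_i(x)-v_i(a)$ for the fast field. Then $g_a^\bullet(x)=\E_iJ_i(x)w_i$, and $\E_i\|w_i\|^2\le Cs_\bullet^2$ by Proposition~\ref{p:reg}. Since $R\le s_\bullet$, Proposition~\ref{p:solver} gives
\[
\|\E[\hat w\mid i]-w_i\|\le Cs_\bullet R^p,\qquad \E\|\hat w\|^2\le Cs_\bullet^2 .
\]
Taking expectations and using $\|J_i\|\le C$ proves both claims. \qed

\subsection{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

Let $a_t$ be the anchor in use at step $t$. Every step has length $\eta$. Hence $\|a_t-\theta_0\|\le(T-1)\eta\le2\Delta/\eps$, and both $\theta_t$ and $\theta_{t+1}$ are within $R$ of $a_t$. The extrapolated points are within $(p+1)R\le1$ of $a_t$. So Propositions~\ref{p:reg} and~\ref{p:est} apply throughout. The iterates stay in a fixed ball, so all expectations below are finite.

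\textbf{Tracking error.}
Fix $t$ and a field $\bullet$. Condition on the history up to the moment when $a=a_t$ was chosen. Write $g=g_a^\bullet$, $K=K_\bullet$ and $B=B_\bullet$. Set $(k,H)=(p,s(a))$ for the slow field and $(k,H)=(q,1)$ for the fast field. Then $[g]_k\le CH$ on the unit ball around $a$.

Let $t_1$ be the largest multiple of $K$ not exceeding $t$. The anchor is constant on steps $t_1,\dots,t$, because $K$ divides $K_\slow$. We have $m_t^\bullet-g(\theta_t)=\sum_{u=t_1}^td_u$, where
\[
d_{t_1}=m_{t_1}^\bullet-g(\theta_{t_1}),\qquad d_u=m_u^\bullet-m_{u-1}^\bullet-\big(g(\theta_u)-g(\theta_{u-1})\big)\quad(u>t_1).
\]
The point $\theta_u$ is determined before the samples of step $u$ are drawn. By Proposition~\ref{p:est}, given the past, $d_{t_1}$ has mean of norm at most $Cs_\bullet R^p$ and variance at most $Cs_\bullet^2/(KB)$.

For $u>t_1$, apply Lemma~\ref{l:interp}(b) with $\tau=1/K$ to $h(y)=g(\theta_{u-1}+yK(\theta_u-\theta_{u-1}))$. This curve has $h(\tau)=g(\theta_u)$ and $[h]_k\le CH(K\eta)^k$. So, given the past, $d_u$ has mean of norm at most $C(s_\bullet R^p+H(K\eta)^k)/K$ and variance at most $Cs_\bullet^2/(K^2B)$.

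There are fewer than $K$ indices $u>t_1$, and the centered terms are orthogonal martingale differences. The conditional expectation of $\|m_t^\bullet-g(\theta_t)\|$ is therefore at most
\[
C\Big(s_\bullet R^p+H(K\eta)^k+\frac{s_\bullet}{\sqrt{KB}}\Big).
\]
For the slow field, $K\eta=R$ and $\sqrt{KB}\ge\bz/(c\eps)$. By~\eqref{eq:par}, each of the three terms in parentheses is at most $c\eps s(a)/\bz$. For the fast field, the three terms are $R^{p+1}$, $r^q$ and $R/\sqrt{KB}$, and each is at most $c\eps$. Since $s(a)\ge\bz$, we conclude that
\begin{equation}\label{eq:track}
\E\|m_t-\nabla F(\theta_t)\|\le Cc\,\frac\eps\bz\,\E s(a_t).
\end{equation}

\textbf{Descent.}
By Proposition~\ref{p:reg}, $\nabla F$ is $C(1+s(a_t))$-Lipschitz on the unit ball around $a_t$. For all vectors $g,m$ we have $\langle g,m/\|m\|\rangle\ge\|g\|-2\|m-g\|$. Hence
\[
F(\theta_{t+1})\le F(\theta_t)-\eta\|\nabla F(\theta_t)\|+2\eta\|m_t-\nabla F(\theta_t)\|+C\eta^2(1+s(a_t)).
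\]
By~\eqref{eq:par}, $\eta(1+s(a_t))\le Cc\eps s(a_t)/\bz$. By Proposition~\ref{p:reg}(iii) and $\eps\le\bz$, on every sample path,
\[
\frac\eps\bz\,s(a_t)\le C\big(\eps+\|\nabla F(\theta_t)\|\big).
\]
Combining these bounds with~\eqref{eq:track} gives a constant $C_\star$, independent of $c$, such that
\[
\E F(\theta_{t+1})\le\E F(\theta_t)-\eta\,\E\|\nabla F(\theta_t)\|+C_\star c\,\eta\big(\eps+\E\|\nabla F(\theta_t)\|\big).
\]
Fix $c=\min\{\frac1{4C_\star},\frac1{p+1}\}$. Summing over $t$ yields
\[
\frac34\cdot\frac1T\sum_{t<T}\E\|\nabla F(\theta_t)\|\le\frac{\Delta}{\eta T}+\frac\eps4\le\frac{3\eps}4 .
\]
So the output is $\eps$-stationary. Also $T\le4\Delta/(\eta\eps)\le C\Delta\eps^{-2}$.

\textbf{Cost.}
Since $T\eta\ge2\ge R$, we have $T\ge K_\bullet$. The restarts of field $\bullet$ thus use $\lceil T/K_\bullet\rceil K_\bullet B_\bullet\le2TB_\bullet$ copies of~\eqref{eq:est}. The other steps use at most $(p+1)TB_\bullet$. The rounding in $B_\slow$ and $B_\fast$ is absorbed because $R^2\eta/(\eps^2r)\ge\eta^2/\eps^2\ge1/C$. The total number of copies is therefore at most
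\[
C\,\frac{\Delta}{\eps^3}\Big(\frac{\bz^2}R+\frac{R^2}r\Big).
\]
Each copy makes at most $p+3$ calls to the debiased solver. We have $(l_\star+1)^2\le C\omega$ and $\Lambda\le C\log((2+G+\Delta)/\eps)$. By Proposition~\ref{p:solver}, the expected number of oracle calls is at most
\[
C\omega\,(\sigma^2+R^2\Lambda)\,\frac\Delta{\eps^3}\Big(\frac{\bz^2}{R^3}+\frac1r\Big).
\]
Here $R^2\le\eps^{2/(p+1)}$ and $1/r\le C\eps^{-1/q}$. If $\bz=\zeta$, then $\bz^2/R^3\le C\zeta^{2+3/p}\eps^{-3/p}$. Otherwise $\bz^2/R^3\le C\eps^{-1/(p+1)}\le C\eps^{-1/q}$. This proves the theorem. \qed

\subsection{The Hard Functions}

We start from the chain of Carmon et al. Let $\Psi(t)=0$ for $t\le\frac12$ and $\Psi(t)=\exp(1-(2t-1)^{-2})$ for $t>\frac12$. Let $\Phi(t)=\sqrt e\int_{-\infty}^te^{-u^2/2}du$. For $y\in\R^n$, with the convention $y_0=1$, put
\[
H_j(y)=\Psi(-y_{j-1})\Phi(-y_j)-\Psi(y_{j-1})\Phi(y_j),\qquad H=\sum_{j=1}^nH_j .
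\]

\begin{lemma}[{\cite[Lemmas 1--3]{cdhs}}]\label{l:chain}
The functions $\Psi,\Phi$ are smooth and bounded, and so is each of their derivatives. We have $H(0)-\inf H\le12n$ and $\|\nabla H\|\le23\sqrt n$. For $k\ge2$, $\|D^kH\|$ is bounded by a constant depending only on $k$. If $|y_n|<1$, there is $j$ with $|y_j|<1$ and $|\partial_jH(y)|>1$.
\end{lemma}

We split $H$ as in~\cite{panyang,wu}, and prove the required bounds for all the orders we need. Fix smooth functions $\chi,\iota:\R\to[0,1]$ with $\chi=1$ on $(-\infty,0]$, $\chi=0$ on $[1,\infty)$, $\iota=0$ on $[-\frac14,\frac14]$, and $\iota=1$ outside $(-\frac13,\frac13)$. Define
\[
N_j(y)=\sum_{k\ge j}\iota(y_k)^2,\qquad Q=\sum_{j=1}^nH_j\,\chi(N_j),\qquad P=H-Q .
\]
Let $y_{\le k}$ be $y$ with all coordinates after the $k$-th set to zero. Let $\Omega_k$ be the open set $\{y:|y_j|<\frac14\text{ for all }j>k\}$.

\begin{lemma}\label{l:split}
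$\|D^kQ\|\le C$ for $0\le k\le p+2$. For $0\le k\le n$ and $y\in\Omega_k$, we have $P(y)=P(y_{\le k})$ and $Q(y)=Q(y_{\le k+1})$.
\end{lemma}
\begin{proof}
Where $N_j\le1$, we have $\|\nabla N_j\|^2=4\sum_{k\ge j}\iota(y_k)^2\iota'(y_k)^2\le C$. The higher derivatives of $N_j$ are diagonal tensors with bounded entries, so their operator norms are bounded. Where $N_j>1$, the function $\chi(N_j)$ vanishes locally. Hence each $H_j\chi(N_j)$ has derivatives of orders $0,\dots,p+2$ bounded by $C$. Its support lies in the closed set
\[
\{y:|y_{j-1}|\ge\tfrac12,\ |y_k|\le\tfrac13\text{ for all }k\ge j\}.
\]
These sets are pairwise disjoint, which proves the first claim.

Let $y\in\Omega_k$. No $N_j$ changes when coordinates after the $k$-th are set to zero. For $j>k$ we have $\chi(N_j)=1$, so $P=\sum_{j\le k}H_j(1-\chi(N_j))$ on $\Omega_k$. For $j>k+1$ we have $H_j=0$, so $Q=\sum_{j\le k+1}H_j\chi(N_j)$ on $\Omega_k$. The second claim follows.
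\end{proof}

Let $U\in\R^{d_0\times n}$ have orthonormal columns $u_1,\dots,u_n$. Put $A_0=1+4\sup|\chi'|$ and $S=72A_0\sqrt n$. For $x\in\R^{d_0}$ and $z\in\R$, define
\[
\Pi(x)=\chi(\|x\|^2/S^2-1)\,x,\qquad\psi(z)=\chi(z^2-1)\,z .
\]
Then $\Pi(x)=x$ and $D\Pi(x)=I$ for $\|x\|\le S$. Everywhere, $\|\Pi\|^2\le2S^2$, $\|D\Pi\|\le A_0$, and by scaling $\|D^k\Pi\|\le CS^{1-k}$ for $1\le k\le p+2$. With $A_1=\sqrt2(1+\sup|\psi''|\sup|Q|)\le C$, set
\begin{align*}
W(x,z)&=P(U^\top\Pi(x))+\tfrac{S^2}2\sqrt{1+\|x\|^2/S^2}+A_1\sqrt{1+z^2},\\
V(x,z)&=\psi(z)\,Q(U^\top\Pi(x)),\qquad\qquad \cH=W+\partial_zV .
\end{align*}

\begin{lemma}\label{l:WV}
\begin{enumerate}
\item[(i)] $\|D^kV\|\le C$ for $0\le k\le p+2$, and $\|D^kW\|\le C$ for $2\le k\le p+1$. Also $\|\nabla W\|\le C\sqrt n$ and $W(0)-\inf W\le Cn$.
\item[(ii)] If $|\langle u_n,\Pi(x)\rangle|<1$, then $\|\nabla\cH(x,z)\|\ge\frac12$ for every $z$.
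\end{enumerate}
\end{lemma}
\begin{proof}
(i) Apply the chain rule with Lemmas~\ref{l:chain} and~\ref{l:split}. In a derivative of order $k\ge2$ of $P(U^\top\Pi)$, the only factor not bounded by $C$ is $\nabla P$. It has norm at most $C\sqrt n$ and is multiplied by $D^k\Pi$, which has norm at most $C/S$. The second term of $W$ has $k$-th derivative at most $CS^{2-k}$ for $k\ge1$. The last two terms of $W$ are minimized at the origin, which gives the bound on the gap.

(ii) If $|z|>1$, then $|\partial_z\cH|\ge A_1/\sqrt2-\sup|\psi''|\sup|Q|=1$. If $|z|\le1$, then $\psi'(z)=1$. With $y=U^\top\Pi(x)$ we get
\[
\nabla_x\cH=D\Pi(x)^\top U\nabla H(y)+\kappa x,\qquad\kappa=\tfrac12(1+\|x\|^2/S^2)^{-1/2}.
\]
If $\|x\|>S$, its norm is at least $S/3-23A_0\sqrt n\ge1$. If $\|x\|\le S$, take the index $j$ from Lemma~\ref{l:chain}. Then $|\langle u_j,\nabla_x\cH\rangle|=|\partial_jH(y)+\kappa y_j|\ge\frac12$.
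\end{proof}

The next lemma is the usual argument with a random rotation and a rarely informative oracle~\cite{cdhs,arjevani}. We give it in a coupling form, as in~\cite{wu}.

\begin{lemma}\label{l:info}
Let $\alpha,\rho>0$ and $\pi\in(0,1]$. Put $N=\lfloor n/(8\pi)\rfloor$ and take $d_0\ge n+128n(N+1)S^2$. Let $\xi_1,\xi_2,\dots$ be independent $\mathrm{Bernoulli}(\pi)$ variables. Consider instances on $\R^{d_0+1}$, indexed by $U$, with two properties.
\begin{enumerate}
\item[(a)] The answer to the $t$-th call, made at $\theta$, is a function of the call, $\xi_t$, $\nabla W(\theta/\rho)$, $\xi_t\nabla V(\theta/\rho)$ and $\xi_t\nabla^2V(\theta/\rho)$. This function does not depend on $U$.
\item[(b)] $\|\nabla F(x,z)\|\ge\alpha/4$ whenever $|\langle u_n,\Pi(x/\rho)\rangle|<\frac14$.
\end{enumerate}
If an algorithm makes at most $n/(64\pi)$ calls in expectation for every $U$, then for some $U$ its output satisfies $\E\|\nabla F(\hat\theta)\|\ge\alpha/8$.
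\end{lemma}
\begin{proof}
Draw $U$ uniformly, independently of $\xi$ and of the algorithm's random seed. Put $k_t=\min\{n,\xi_1+\dots+\xi_t\}$, with $k_0=0$. Consider a simulated run of at most $N$ calls. In it, the $t$-th answer is computed with $P(y_{\le k_{t-1}})$ in place of $P(y)$ and $Q(y_{\le k_t})$ in place of $Q(y)$. Let $(x_t,z_t)$, $t\le N+1$, be the points that the algorithm names in this run, with the output repeated once it has stopped.

The point $x_t$ is a function of the seed, $\xi$, and $u_1,\dots,u_{k_{t-1}}$. Given these, each $u_j$ with $j>k_{t-1}$ is uniform on the unit sphere of a subspace of dimension at least $d_0-n$. Chebyshev's inequality bounds the conditional probability of $|\langle u_j,\Pi(x_t/\rho)\rangle|\ge\frac14$ by $32S^2/(d_0-n)$. By a union bound, the event
\[
\mathcal G=\{U^\top\Pi(x_t/\rho)\in\Omega_{k_{t-1}}\text{ for all }t\le N+1\}
\]
has probability at least $\frac34$.

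On $\mathcal G$, Lemma~\ref{l:split} shows that the simulated and true $W$ agree near the $t$-th rescaled query. If $\xi_t=1$, so do the simulated and true $V$. By (a) and induction on $t$, the simulated and true runs coincide on $\mathcal G$.

By Markov's inequality, $k_N=n$ has probability at most $N\pi/n\le\frac18$. The true run makes more than $N$ calls with probability at most $\frac18$, because $N+1>n/(8\pi)$. So with probability at least $\frac12$, the true output is $(x_{N+1},z_{N+1})$ and satisfies the hypothesis of (b). Thus $\E\|\nabla F(\hat\theta)\|\ge\alpha/8$ on average over $U$, and hence for some $U$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

It suffices to prove the bound for the larger of the two terms of $\mathcal N$. In each case below we choose a scale $\rho$ and a bound $\Gamma$ on the norm of the hidden part of the gradient. We then set
\[
\alpha=10\eps,\qquad n=\Big\lfloor\frac{\Delta}{A_3\alpha\rho}\Big\rfloor,\qquad\pi=\frac{\Gamma^2}{\Gamma^2+\sigma^2}.
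\]
The constant $A_3\ge1$, and the constant $A_2\ge1$ used to define $\rho$, are large and depend only on $p,\lambda,\mu,L$. For small $\eps_0$ we will have $\rho\le1$ and $n\ge1$.

The oracle multiplies the hidden part by $\xi_t/\pi$ and returns everything else exactly. It is unbiased, with variance at most $\Gamma^2(1-\pi)/\pi=\sigma^2$. Since $\alpha/8>\eps$, once the assumptions and properties (a) and (b) are checked, Lemma~\ref{l:info} gives an instance on which the expected number of calls exceeds
\begin{equation}\label{eq:count}
\frac n{64\pi}\ge\frac{\Delta\sigma^2}{C\alpha\rho\,\Gamma^2}.
\end{equation}

\subsubsection{The first term is the larger one}
Take $\rho=A_2\alpha^{1/q}$ and two identical tasks with $\hat f_i=0$ and $f_i=\alpha\rho\,\cH(\cdot/\rho)$. Then $F=f_i$, and Assumptions~\ref{a:train}, \ref{a:sc} and~\ref{a:sim} hold. By Lemma~\ref{l:WV}(i), $[f_i]_k\le C\alpha\rho^{-q}\le L$ for $2\le k\le q+1$ if $A_2$ is large. The initial gap is at most $C\alpha\rho n\le\Delta$ if $A_3$ is large.

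The hidden part is the term $\alpha\nabla\partial_zV(\theta/\rho)$ of the test gradient, so $\Gamma=C\alpha$ and (a) holds. Property (b) follows from Lemma~\ref{l:WV}(ii). Now~\eqref{eq:count} gives $\Delta\sigma^2\eps^{-3-1/q}/C$.

\subsubsection{The second term is the larger one}
Here $\zeta^{2+3/p}\ge\eps^{3/p-1/q}\ge\eps^{2/p}$, so $\zeta\ge\eps^{2/(2p+3)}\ge\eps^{2/5}$. Put
\[
b=\zeta/2,\qquad\tau=\alpha/b\le20\,\eps^{3/5},\qquad\rho=A_2\tau^{1/p}.
\]
Since $\rho\ge\tau\ge20\eps/L$, we have $n\le C\Delta\eps^{-2}$ and $\tau^2\sqrt n\le C\sqrt\Delta\,\eps^{1/5}$. So $\tau$, $\rho$ and $\tau^2\sqrt n$ tend to zero with $\eps$, uniformly over the values of $\zeta$ in this case.

Let $e$ be the unit vector of the coordinate $z$. The two tasks are
\begin{align*}
\hat f_1&=0, & f_1(\phi)&=\alpha\rho\,W(\phi/\rho)+b\langle e,\phi\rangle,\\
\hat f_2(\phi)&=2\lambda\tau\rho^2\,V(\phi/\rho), & f_2(\phi)&=\alpha\rho\,W(\phi/\rho)-b\langle e,\phi\rangle .
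\end{align*}
The hidden part is all of $\nabla\hat f_2$. So $\Gamma=C\tau\rho$ and (a) holds. For small $\eps_0$ we have $\Gamma\le1$, so $G=1$ is valid.

\textbf{Smoothness.}
For $2\le k\le p+2$ we have $[\hat f_2]_k\le C\tau\rho^{-p}=CA_2^{-p}$. For $2\le k\le q+1$ we have $[f_i]_k\le C\alpha\rho^{-p}=CbA_2^{-p}$. Choose $A_2$ so that both are at most $\min(L,\lambda-\mu)$. Then Assumptions~\ref{a:train}--\ref{a:sc} hold.

\textbf{Task meta-gradients.}
Fix $\theta$ and write $\phi=\phi_2^\star(\theta)$, $g=\nabla W(\phi/\rho)$ and $E=\nabla^2\hat f_2(\phi)/\lambda=2\tau\nabla^2V(\phi/\rho)$. Since $\theta-\phi=\nabla\hat f_2(\phi)/\lambda$, Lemma~\ref{l:WV}(i) gives
\begin{equation}\label{eq:small}
\|\theta-\phi\|\le C\tau\rho,\qquad\|E\|\le C\tau,\qquad\|\nabla W(\theta/\rho)-g\|\le C\tau .
\end{equation}
By~\eqref{eq:grad},
\begin{equation}\label{eq:two}
\nabla F_1(\theta)=\alpha\nabla W(\theta/\rho)+be,\qquad\nabla F_2(\theta)=(I+E)^{-1}(\alpha g-be).
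\end{equation}

\textbf{Heterogeneity.}
Use $\|(I+E)^{-1}-I\|\le C\tau$, $\|g\|\le C\sqrt n$ and $\alpha=b\tau$. For small $\eps_0$,
\[
\|\nabla F_i-\nabla F\|=\tfrac12\|\nabla F_1-\nabla F_2\|\le b\,(1+C\tau+C\tau^2\sqrt n)\le\zeta .
\]
So Assumption~\ref{a:sim} holds.

\textbf{Initial gap.}
We have $F(\theta)=\frac{\alpha\rho}2\big(W(\theta/\rho)+W(\phi/\rho)\big)+\frac b2\langle e,\theta-\phi\rangle$. By~\eqref{eq:small}, $|F(\theta)-\alpha\rho W(\theta/\rho)|\le C\alpha\rho\sqrt n$ for all $\theta$. So $F(0)-\inf F\le C\alpha\rho n\le\Delta$ if $A_3$ is large.

\textbf{The meta-gradient is large.}
Multiply the sum of the two expressions in~\eqref{eq:two} by $I+E$. The terms $\pm be$ cancel and leave $bEe=2\alpha\nabla\partial_zV(\phi/\rho)$. Hence
\[
2(I+E)\nabla F(\theta)=2\alpha\nabla\cH(\phi/\rho)+\alpha Eg+\alpha(I+E)\big(\nabla W(\theta/\rho)-g\big).
\]
Since $\|g\|\le\|\nabla\cH(\phi/\rho)\|+C$, \eqref{eq:small} gives
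\[
(1+C\tau)\|\nabla F(\theta)\|\ge\alpha\big((1-C\tau)\|\nabla\cH(\phi/\rho)\|-C\tau\big).
\]
Suppose $\theta=(x,z)$ satisfies $|\langle u_n,\Pi(x/\rho)\rangle|<\frac14$. By~\eqref{eq:small}, the same quantity at $\phi$ is at most $\frac14+C\tau<1$. Lemma~\ref{l:WV}(ii) gives $\|\nabla\cH(\phi/\rho)\|\ge\frac12$, so $\|\nabla F(\theta)\|\ge\alpha/4$ for small $\eps_0$. This is (b).

Now~\eqref{eq:count} gives a lower bound of
\[
\frac{\Delta\sigma^2}{C\alpha\tau^2\rho^3}\ge\frac{\Delta\sigma^2}{C\alpha\tau^{2+3/p}}\ge C^{-1}\Delta\sigma^2\zeta^{2+3/p}\eps^{-3-3/p}.
\]

\subsubsection{Lipschitz test losses}
If $q\ge2$, then $\rho\ge\sqrt\eps/C$ in both cases. Hence
\[
\|\nabla f_i\|\le\frac L2+C\alpha\sqrt n\le\frac L2+C\sqrt{\Delta\alpha/\rho}\le\frac L2+C\sqrt\Delta\,\eps^{1/4}\le L
\]
for small $\eps_0$. This completes the proof of Theorem~\ref{thm:lower}. \qed

\medskip
Corollary~\ref{cor} follows from the two theorems, because $\eps^{2/(p+1)}\log((2+G+\Delta)/\eps)\le\sigma^2$ for all small $\eps$.

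\end{document}
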